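# Cluster Stability Bounds Clustering Error in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that an observable measure of cluster stability is an upper bound on the unobservable clustering error. The measure is the criterion of Koepke and Clarke, which multiplies point-to-cluster distances by random factors drawn from a prior. For any mixture of log-concave distributions, the proportion of a cluster that has been cut off from components belonging elsewhere is at most a constant times the instability of that cluster. We find the best constant exactly, for every prior. It does not depend on the dimension or the number of clusters, and nothing is assumed about the number, weights, covariances, or separation of the components. The inequality extends to heavy-tailed and curved components and to the silhouette. A finite sample version holds for all clustering algorithms at once, uses the data that produced the clustering, and allows the dimension to be arbitrarily larger than the sample size. For two Euclidean clusters, no validation method can improve its remainder by more than a logarithmic factor.

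**Keywords:** clustering; stability; validation; misclassification; silhouette; localization

## 1. STABILITY AS EVIDENCE FOR A CLUSTERING

Stability is routinely offered as evidence that a clustering is correct. The two properties are of different kinds, however. Stability is computed from the data, whereas correctness refers to subpopulations whose labels are never seen. Passing from one to the other requires an inequality between them, and the inequality is only usable if its constant is known.

Most work on stability concerns resampling, for which such an inequality fails. In large samples, a unique population optimum is stable whether or not it cuts a subpopulation in half [1]. The rate at which the instability vanishes does carry information [2], but it involves constants that depend on the unknown distribution.

A second approach is to prove that a clustering is accurate. Sharp error rates are known for separated mixtures, see refs. 3 and 4, but the separation is an assumption and not something verified from the data. The deterministic bounds of Li and Cao [5] likewise refer to a separated benchmark partition. The certificates of Meilă [6] are computable. They show that a clustering is near all clusterings of comparable cost, which need not be near the truth.

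A third approach is to compare the data with a null model. The tests in refs. 7 and 8 use Gaussian nulls, and ref. 9 merges pairs of clusters using local log-concavity. Tibshirani, Walther, and Hastie [10] showed that the uniform distribution is least favorable for the gap statistic among log-concave laws on the line. They also showed that no law of full-dimensional support has this role in higher dimensions. None of these methods bounds the number of misclassified points.

Here we start from the criterion of Koepke and Clarke [11]. Let $\delta_k(x)$ be the distance from $x$ to cluster $k$, for $k=1,\ldots,K$. Let $\Lambda_1,\ldots,\Lambda_K$ be IID from a nondegenerate prior $F$ on $(0,\infty)$, and set

$$\phi_k(x)=P\big(\Lambda_k\delta_k(x)<\Lambda_\ell\delta_\ell(x)\ \text{ for all }\ell\ne k\big).\tag{1}$$

(For continuous $F$, the strict inequality differs from ref. 11 only if two distances vanish at once.) The stability $Q_k$ of cluster $k$ is the average of $\phi_k$ over that cluster. The average over all clusters is written $Q$ in the population and APW, for average pointwise stability, in the sample. Koepke and Clarke compared their criterion with the true clustering in the limit where the components shrink to points. They left open what is true short of that limit, and how large the dimension $p$ may be relative to $n$.

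Suppose that $X$ is log-concave given a latent label $Z$. We prove that each component $z$ has a home cluster $\sigma(z)$ such that, for every $k$,

$$P\big(\sigma(Z)\ne k\mid X\text{ is in cluster }k\big)\le\frac{1-Q_k}{\kappa_F}.\tag{2}$$

Here $\kappa_F$ is the smallest instability of a uniform distribution on a segment cut at its midpoint. The left side measures the error made by splitting components. Merging cannot be ruled out by any method, because two components may have the same law. When there are $K$ components and each right side is below one, $\sigma$ is a bijection and Eq. (2) bounds the usual misclassification rates.

The results have four main features. First, the constant in Eq. (2) is exact, so the uniform segment is the least favorable null in every dimension. Second, the bound survives when the clustering, the number of clusters, and the prior are all chosen from the data, with a remainder that stays bounded as $p\to\infty$. Third, for two Euclidean clusters this remainder is optimal among all validation methods, up to a factor $\log n$. Fourth, for spherical Gaussian mixtures with fixed $K$ and reasonably placed centers, a suitable prior and projection bring the bound within logarithmic factors of the true error.

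The closest earlier argument we know is that of Wei et al. [12]. They bound the error of an unsupervised classifier by the probability that its label changes within a fixed radius, assuming that each class expands at that radius. Their constant depends on the unknown scale of the classes. Multiplicative perturbations have no scale, and this is what allows a universal constant. Our main tool is the localization lemma of Lovász and Simonovits [13,14]. We use it in the spirit of the dilation inequalities of refs. 15 and 16.

In Section 2, we set up the geometry. In Section 3, we prove Eq. (2) in a general form. In Section 4, we give the finite sample bound and the matching lower bound. Sections 5 and 6 treat the number of clusters and the choice of prior, and Section 7 discusses the limits of the results. Throughout, $C$ without a subscript denotes an absolute constant that may change from line to line.

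## 2. GEOMETRIC SETTING

### 2.1. Distances and Margins

Let the data lie in a separable metric space $(M,d)$. Call $\delta:M\to[0,\infty)$ *admissible* if

$$|\delta(x)-\delta(y)|\le d(x,y)\le\delta(x)+\delta(y)\quad\text{for all }x,y.\tag{3}$$

These are known as Katětov functions. The distance to a center is admissible, as are the average, root mean square, and complete linkage distances to a cluster. Single linkage is not.

Given admissible $\delta_1,\ldots,\delta_K$ with $K\ge2$, define the *margin* of $x$ for cluster $k$ by

$$m_k(x)=\min_{\ell\ne k}\frac{\delta_\ell(x)-\delta_k(x)}{\delta_\ell(x)+\delta_k(x)},\tag{4}$$

with $0/0=0$. The sets $\{m_k>0\}$ are disjoint. Assign each point to a nearest cluster, breaking ties measurably, to get a partition $C_1,\ldots,C_K$. Write $m=m_k$ on $C_k$, so that $0\le m\le1$.

By Eq. (3), an admissible function that vanishes at $y$ equals $d(\cdot,y)$. So if a denominator in Eq. (4) ever vanishes, then $\delta_k=\delta_\ell$ and $m_k\le0$ everywhere. In all other cases $m_k$ is continuous.

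A *penalty* is a nonincreasing, left-continuous function $g:\mathbb R\to[0,1]$. Each prior gives a penalty. Put $\Gamma=(\Lambda_1-\Lambda_2)/(\Lambda_1+\Lambda_2)$ and $g_F(t)=P(\Gamma\ge t)$. Keeping only the nearest rival in Eq. (1) shows that

$$1-\phi_k(x)\ge g_F(m_k(x)),\tag{5}$$

with equality when there are just two distinct centers. The silhouette width [17] is one minus the ratio of the nearest to the second nearest distance. It equals $1-g(m)$ for the penalty with $g(t)=(1-t)/(1+t)$ on $[0,1]$.

### 2.2. Cohesive Components

Some restriction on the components is needed, since otherwise any distribution could be declared a single component. Say that $Y$ has a *convex law* if it has density $W^{-N}$ on an open convex set $\Omega\subset\mathbb R^N$, where $W$ is positive and convex [18]. This includes all log-concave densities and all multivariate $t$ densities.

For $L\ge1$, call a law on $M$ *$L$-cohesive* if it is the law of $T(Y)$, where $Y$ has a convex law in some dimension and $T:\Omega\to M$ is continuous with the following property. For all $s,t\in\Omega$, the function

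$$\rho(a)=d\big(T(s),T(s+a(t-s))\big),\qquad 0\le a\le1,$$

is Lipschitz with constant at most $L\max\rho$. There are three basic cases.

1. Affine maps into a normed space have $L=1$. Thus log-concave laws, $t$ laws, and point masses are 1-cohesive in every norm.
2. A bi-Lipschitz map of distortion $L$ qualifies, whatever its scale.
3. A polynomial map of degree $q\ge1$ into a normed space qualifies with $L=2q^2$, by Markov's inequality for the derivative of a polynomial.

The last two cases allow curved, nonconvex components.

Our model is a pair $(Z,X)$ in which each conditional law of $X$ given $Z=z$ is $L$-cohesive. The label $Z$ may take any number of values. In particular, an arbitrary background distribution is allowed, as a mixture of point masses.

### 2.3. The Bisected Segment

Let $X$ be uniform on $[-R,R]$ and put two centers at $\pm1$. Then $m(x)=\min(|x|,1/|x|)$. The smallest average penalty in this family is

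$$\kappa(g)=\inf_{R>0}\frac1R\int_0^R g\big(\min(r,1/r)\big)\,dr.\tag{6}$$

Note that $\kappa(g)\le g(0)$. For $0<\gamma\le1$, the penalty $\mathbb I_{\{t\le\gamma\}}$ has $\kappa=\gamma^2$, attained at $R=1/\gamma$. Write $\kappa_F=\kappa(g_F)$. Averaging over $\gamma=\Gamma$ gives

$$\kappa_F\ge v_F:=E(\Gamma^2;\Gamma>0)>0.$$

The segment is special because margins can never be larger, relative to a boundary point, than they are on it.

**LEMMA 1:** Suppose $m_k$ is positive somewhere and $m_k(y)=\tau\in[0,1)$. Then there is a $u>0$ such that, for all $x$ and $r=d(x,y)$,

$$m_k(x)-\tau\le\min(r/u,\,u/r).\tag{7}$$

**Proof:** For some $\ell\ne k$ and $u>0$ we have $\delta_k(y)=u(1-\tau)$ and $\delta_\ell(y)=u(1+\tau)$. By Eq. (3),

$$\delta_\ell(x)\le u(1+\tau)+r\quad\text{and}\quad\delta_k(x)\ge|u(1-\tau)-r|.$$

If $r\le u(1-\tau)$, these give $m_k(x)\le\tau+r/u$. Otherwise they give $m_k(x)\le u/(r+u\tau)\le u/r$, and we also have $m_k(x)\le1\le\tau+r/u$. ■

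## 3. THEORY FOR THE POPULATION CRITERION

### 3.1. The Main Inequality

**THEOREM 1:** Suppose the components are $L$-cohesive and $\delta_1,\ldots,\delta_K$ are admissible. Then there is a map $\sigma$ from components to clusters such that, for every $k$ and every penalty $g$,

$$\kappa(g)\,P\big(X\in C_k,\ \sigma(Z)\ne k\big)\le L\,E\big(g(m(X));\ X\in C_k\big).\tag{8}$$

For $L=1$, there is no penalty for which $\kappa(g)$ can be replaced by a larger number.

**Remark:** The same $\sigma$ serves for all penalties, and hence for all priors. The mixture need not be identifiable, since Eq. (8) holds for every representation of the law of $X$ as a cohesive mixture.

The theorem rests on the fact that one component can support at most one stable cluster. We prove this with an extra parameter $\tau$, which is needed in Section 4.

**LEMMA 2:** Let $\nu$ be $L$-cohesive. Call $k$ *exceptional* if, for some penalty $g$ and some $\tau\in[0,1)$,

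$$\int_{\{m_k>\tau\}}g(m_k-\tau)\,d\nu<\frac{\kappa(g)}L\,\nu(m_k>\tau).\tag{9}$$

Then at most one $k$ is exceptional.

We use the localization lemma in the following form, see ref. 13 and Lemma 2.1 of ref. 14. *If $G_1,G_2$ are lower semicontinuous integrable functions on $\mathbb R^N$ with positive integrals, then there are points $a,b\in\mathbb R^N$ and an affine function $l:[0,1]\to[0,\infty)$ such that*

$$\int_0^1 l(t)^{N-1}G_j\big((1-t)a+tb\big)\,dt>0,\qquad j=1,2.$$

**Proof of Lemma 2:** Suppose that clusters 1 and 2 are both exceptional, with pairs $(g_1,\tau_1)$ and $(g_2,\tau_2)$. Then $m_1$ and $m_2$ are positive somewhere, so they are continuous.

We may assume that each $g_j$ is continuous. Indeed, its average over $[t-\eta,t]$ is a continuous penalty that is at least $g_j(t)$ and tends to $g_j(t)$ as $\eta\to0$. So Eq. (9) persists for small $\eta$. It then also persists if $\tau_j$ is increased slightly, so we may assume $\nu(m_j=\tau_j)=0$.

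Write $\nu$ as the law of $T(Y)$, as in Section 2.2. On $\Omega$, put $f_j=m_j\circ T-\tau_j$ and

$$G_j=W^{-N}\Big(\frac{\kappa(g_j)}L\,\mathbb I_{\{f_j>0\}}-g_j(f_j)\,\mathbb I_{\{f_j\ge0\}}\Big).$$

These functions are lower semicontinuous and have positive integrals. Choose a compact convex set $B\subset\Omega$ over which both integrals are still positive. Replace $G_j$ by $\min(G_j,0)$ on the boundary of $B$ and by zero outside $B$. The resulting functions are lower semicontinuous on $\mathbb R^N$, so the localization lemma applies.

We cannot have $a=b$, because $\{f_1>0\}$ and $\{f_2>0\}$ are disjoint. The segment $[a,b]$ must meet the interior of $B$, so it meets the boundary in at most two points. Let $I=[a,b]\cap B$, regarded as an interval, and let $w=l^{N-1}W^{-N}$ on $I$. Then

$$\int_{I\cap\{f_j>0\}}\Big(g_j(f_j)-\frac{\kappa(g_j)}L\Big)\,w<0,\qquad j=1,2.\tag{10}$$

For $\lambda>0$, the set $\{w>\lambda\}$ equals $\{l^{(N-1)/N}>\lambda^{1/N}W\}$. This is an interval, since the left side of the inequality is concave and the right side is convex. Thus $w$ is continuous and unimodal. Let $t^*$ be a mode. It lies outside at least one of the two sets $\{f_j>0\}$. Fix such a $j$ and drop the subscript.

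Consider one of the intervals that make up $I\cap\{f>0\}$, and let $s$ be its endpoint on the side of $t^*$. Then $f(s)=0$, and $w$ is nonincreasing as one moves through the interval away from $s$. So on this interval $w$ is a mixture of indicators of subintervals that start at $s$. To contradict Eq. (10), it is therefore enough to show that the unweighted average of $g(f)$ over each such subinterval $[s,t]$ is at least $\kappa(g)/L$.

Let $\rho$ be as in Section 2.2 and put $R=\max\rho$, which is positive. Apply Lemma 1 at $y=T(s)$, and write $\tilde g(r)=g(\min(r/u,u/r))$. The average in question is at least

$$\int_0^1\tilde g(\rho(a))\,da\ \ge\ \frac1{LR}\int_0^1\tilde g(\rho(a))\,|\rho'(a)|\,da\ \ge\ \frac1{LR}\int_0^R\tilde g(r)\,dr\ \ge\ \frac{\kappa(g)}L.$$

The first inequality uses $|\rho'|\le LR$. The second holds because $\rho$ takes every value in $[0,R]$. The third is Eq. (6), after rescaling by $u$. ■

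**Proof of Theorem 1:** Let $\sigma(z)$ be the exceptional cluster of component $z$, or cluster 1 if there is none. This map is measurable: by the approximations above, Eq. (9) need only be tested for rational $\tau$ and a countable, uniformly dense set of continuous penalties on $[0,1]$.

If $\sigma(z)\ne k$, the reverse of Eq. (9) holds for that component with $\tau=0$. On the rest of $C_k$ we have $m=0$ and $g(0)\ge\kappa(g)/L$. Adding these two contributions and integrating over $z$ gives Eq. (8).

For the last claim, take the bisected segment with $Z$ constant. Whatever $\sigma$ is, one of the two clusters has $\sigma(Z)\ne k$ with probability one. The average penalty in that cluster can be made arbitrarily close to $\kappa(g)$. ■

### 3.2. Exact Thresholds

Combining Eqs. (5) and (8) gives the following.

**COROLLARY 1:** For every prior $F$ and every cluster of positive probability,

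$$P(\sigma(Z)\ne k\mid X\in C_k)\le L(1-Q_k)/\kappa_F.$$

The overall error satisfies $P(X\notin C_{\sigma(Z)})\le L(1-Q)/\kappa_F$. The number of clusters with $Q_k>1-\kappa_F/L$ is at most the number of components. For $L=1$, neither the first bound nor this threshold can be improved.

**Proof:** The second bound is an average of the first. A cluster above the threshold has conditional error below one, so it is in the range of $\sigma$. Sharpness follows as in Theorem 1, since Eq. (5) is an equality on the bisected segment. ■

**EXAMPLE 1:** Take $L=1$. For the unshifted exponential prior, $\phi_k$ is proportional to $1/\delta_k$ [11] and $\Gamma$ is uniform on $[-1,1]$. The average of $\min(r,1/r)$ over $[0,R]$ is $(1/2+\log R)/R$ for $R\ge1$, with maximum $e^{-1/2}$. Hence $\kappa_F=(1-e^{-1/2})/2$. The error is at most $5.1(1-Q)$, and the threshold for $Q_k$ is $0.8032\ldots$.

For the silhouette, the same maximization gives $1-\kappa(g)=s^*$, where $s^*=0.7148\ldots$ is the root of $s=2\log(2s)$ in $(0,1)$. So when a log-concave law is partitioned by nearest cluster, in any dimension and any norm, at most one cluster can have average silhouette width above $s^*$. With distances to centers, two clusters can attain $s^*$. This exact threshold happens to lie very close to the value 0.71 that Kaufman and Rousseeuw [19] proposed, from experience, as the mark of strong structure.

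## 4. CLUSTERINGS CHOSEN FROM THE DATA

If the distances are fitted on separate data, Theorem 1 and a confidence bound for a mean already give a certificate. Here we treat the usual situation, in which the same observations are used to find the clustering and to assess it.

### 4.1. A Bound That Does Not Grow with the Dimension

Let $(Z_i,X_i)$, $i=1,\ldots,n$, be IID with $L$-cohesive components, where $n\ge2$. We consider two classes of distances, each with a complexity $D(\epsilon)$.

**(E)** The space is Euclidean $\mathbb R^p$ and $\delta_k(x)^2=|x-\mu_k|^2+b_k^2$, with arbitrary $\mu_k$ and $b_k$. This covers $K$-means, medoids, and the linkage in Eq. (46) of ref. 11. Set $D(\epsilon)=\min(p,\epsilon^{-2})$.

**(A)** The metric space is arbitrary and $\delta_k(x)$ is the average distance from $x$ to some nonempty subset of the sample. Set $D(\epsilon)=\epsilon^{-2}\log n$.

For either class and $\beta\in(0,1)$, write

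$$\Delta(\epsilon)=K\,D(\epsilon)\log n+\log(1/\beta).$$

Let $h_i$ be the cluster to which $X_i$ is assigned, and let $\hat m_i=m_{h_i}(X_i)$.

**THEOREM 2:** Fix one of the two classes. With probability at least $1-\beta$, the following holds for all $K$, all distances in the class, all assignments of the points to nearest clusters, and all $\epsilon\in[1/n,1]$. There is a map $\sigma$ such that, for every union $A$ of sample clusters and every penalty $g$,

$$\sqrt{\frac{\kappa(g)}L\,\#\{i\in A:\sigma(Z_i)\ne h_i\}}\ \le\ \sqrt{\sum_{i\in A}g(\hat m_i-\epsilon)}+C\sqrt{\Delta(\epsilon)}.\tag{11}$$

**Remark:** The leading constant is the exact one from Theorem 1. No moments are assumed, and neither the data nor the centers are required to be bounded.

The proof uses sample compression [20]. A *code* specifies a set $I$ of indices and a rule for building $K$ admissible functions $\tilde\delta_k$ from $(X_i)_{i\in I}$. We write $\tilde m_k$ for their margins.

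**LEMMA 3:** Let $2\le K\le n$ and $1/(8n)\le\tau\le1/4$. For each class there is a fixed list of at most $\exp(CKD(\tau)\log n)$ codes, each with $|I|\le CKD(\tau)$, with the following property. For every sample and all $\delta_1,\ldots,\delta_K$ in the class, some code satisfies

$$|\tilde m_k(X_i)-m_k(X_i)|\le\tau\quad\text{for all }i\text{ and }k.$$

**Proof:** See Appendix A. ■

**Proof of Theorem 2:** The bound is trivial for $K>n$. So fix $K\le n$, a power of two $\tau\in[1/(8n),1/4]$, and a code. Condition on $(X_i)_{i\in I}$. The functions $\tilde\delta_k$ are then fixed, and we let $\sigma$ be the map built from them in the proof of Theorem 1.

For a set $S$ of clusters, let $V=\bigcup_{k\in S}\{\tilde m_k>\tau\}$. This union is disjoint, and we write $\tilde m=\tilde m_k$ on its $k$th part. Consider the events

$$E_0=\{\tilde m_k(X)>\tau\text{ and }\sigma(Z)\ne k\text{ for some }k\in S\},$$

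$$E_j=\{X\in V,\ \tilde m(X)<(j+1)\tau\},\qquad j=1,\ldots,1/\tau.$$

Let $N_j$ count the occurrences of $E_j$ among the $n'=n-|I|$ remaining observations. The relative entropy between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. So by Chernoff's bound,

$$\Big|\sqrt{N_j}-\sqrt{n'P(E_j)}\Big|\le\sqrt t\tag{12}$$

except with probability $2e^{-t}$. Take $t=C\Delta(\tau)$. By Lemma 3 and a union bound, with probability at least $1-\beta$, Eq. (12) holds for all $K$, $\tau$, codes, $S$, and $j$. We work on this event.

Given the distances and $\epsilon$, choose $\tau\in(\epsilon/8,\epsilon/4]$ and the code supplied by Lemma 3. Let $A$ be the union of the sample clusters in $S$. Lemma 2, applied to each component, gives

$$\frac{\kappa(g)}L\,P(E_0)\le E\big(g(\tilde m-\tau);\,X\in V\big).$$

Round the argument of $g$ down to a multiple of $\tau$. This can only increase the integrand, and it turns it into $\sum_{j\ge1}w_j\mathbb I_{E_j}$ with $w_j\ge0$ and $\sum w_j\le1$.

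If $\tilde m_k(X_i)>\tau$, then $m_k(X_i)>0$ and so $h_i=k$. Thus every sample point in $V$ belongs to $A$, and the rounded integrand there is at most $g(\hat m_i-3\tau)\le g(\hat m_i-\epsilon)$. Split the sum in Eq. (11) as $\Sigma_{\rm in}+\Sigma_{\rm out}$, according to whether $X_i\in V$. By Eq. (12) and Minkowski's inequality,

$$\sqrt{\frac{\kappa(g)}L\,n'P(E_0)}\le\sqrt{\sum_{j\ge1} w_jN_j}+\sqrt t\le\sqrt{\Sigma_{\rm in}}+\sqrt t.$$

The number $N_{\rm in}$ of errors in $V$ is at most $N_0+|I|$. Using Eq. (12) for $j=0$ and $\kappa(g)/L\le1$, we get

$$\sqrt{\kappa(g)N_{\rm in}/L}\le\sqrt{\Sigma_{\rm in}}+s,\qquad s=2\sqrt t+\sqrt{|I|}\le C\sqrt{\Delta(\epsilon)}.$$

A point of $A$ outside $V$ has $\hat m_i\le2\tau<\epsilon$, so it contributes at least $g(0)\ge\kappa(g)/L$ to $\Sigma_{\rm out}$. The square of the left side of Eq. (11) is therefore at most

$$(\sqrt{\Sigma_{\rm in}}+s)^2+\Sigma_{\rm out}\le\big(\sqrt{\Sigma_{\rm in}+\Sigma_{\rm out}}+s\big)^2.\qquad■$$

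For an overall summary, define

$$\mathrm{err}_n=\min_\sigma\frac1n\#\{i:\sigma(Z_i)\ne h_i\},\qquad U_n(\gamma)=\frac1n\#\{i:\hat m_i\le\gamma\}.$$

**COROLLARY 2:** On the event of Theorem 2, the following hold for all distances in the class, all assignments $h_1,\ldots,h_n$ (to nearest clusters or not), all $\gamma\in(0,1]$, and all priors $F$:

$$\mathrm{err}_n\le\frac{CL}{\gamma^2}\Big(U_n(\gamma)+\frac{\Delta(\gamma)}n\Big),\tag{13}$$

$$\mathrm{err}_n\le\frac{CL}{v_F}\Big(1-\mathrm{APW}+\frac{\Delta(\sqrt{v_F})}n\Big).\tag{14}$$

**Proof:** Eq. (13) is trivial if $\gamma<2/n$. Otherwise, move every point that is not in a nearest cluster to a nearest one. This changes at most $nU_n(\gamma)$ labels and lowers no margin. Now apply Eq. (11) to the whole sample with $g(t)=\mathbb I_{\{t\le\gamma/2\}}$ and $\epsilon=\gamma/2$.

For Eq. (14), multiply Eq. (13) by $\gamma^2$, put $\gamma=\Gamma$, and integrate over $\{\Gamma\ge\sqrt{v_F}\}$ with the data fixed. Since $P(\Gamma>0)\le1/2$, we have $E(\Gamma^2;\Gamma\ge\sqrt{v_F})\ge v_F/2$. By Eq. (5), $E\,U_n(\Gamma)\le1-\mathrm{APW}$. ■

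The usual sample silhouette omits $X_i$ from its own cluster average, which can only lower its width. So in class (A), $U_n(\gamma)$ is at most the proportion of silhouette widths not exceeding $2\gamma$. Thus Eq. (13) turns the silhouette plot of any partition into a bound on its error.

### 4.2. A Lower Bound for All Validation Methods

Take $K=2$ in class (E), and suppose that no point has margin at most $\gamma$. Apart from logarithms, Eq. (13) certifies an error of order $\min(p,\gamma^{-2})/(\gamma^2n)$. In high dimensions this is small only when $n\gg\gamma^{-4}$. We show that no other use of the data can do better.

Let $B$ be any statistic computed from the data and two centers. Call $B$ *valid* if $P(\mathrm{err}_n\le B)\ge0.95$ for every mixture of log-concave laws on $\mathbb R^p$ and every, possibly randomized, algorithm for choosing the centers.

**THEOREM 3:** There is an absolute constant $c>0$ such that the following holds for all $p\ge2$, $n\ge700$, $0<\gamma\le c$, and every valid $B$. There are a mixture of at most five log-concave laws and a pair of centers for which, with probability at least $0.8$,

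$$U_n(\gamma)=0,\qquad\mathrm{err}_n=0,\qquad B\ge c\min\Big(1,\ \frac{\min(p,\gamma^{-2})}{\gamma^2n}\Big).$$

**Remark:** Together, Theorems 2 and 3 settle the role of $p$ for this problem. The cost of validation grows linearly in $p$ until $p$ reaches $\gamma^{-2}$, and then stops growing.

**Proof:** We hide a thin gap in a random direction, so that the data cannot be told apart from a mixture in which a component is cut in half. The construction is in Appendix B. ■

## 5. CERTIFYING THE NUMBER OF CLUSTERS

Call a sample cluster $\hat C_k$ of size $n_k$ *certified* if the right side of Eq. (11), with $A=\hat C_k$, is less than $\sqrt{\kappa(g)n_k/L}$. The same $\epsilon$ is to be used for all clusters of a given clustering.

**COROLLARY 3:** With probability at least $1-\beta$, no clustering covered by Theorem 2 has more certified clusters than there are components. If the mixture has $K$ components and all $K$ clusters are certified, then $\sigma$ is a bijection and Eq. (11) bounds the ordinary number of misclassified points.

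**Proof:** By Eq. (11), a certified cluster contains a point with $\sigma(Z_i)=h_i$. Hence it is in the range of $\sigma$. ■

One may therefore search over algorithms, values of $K$, and penalties, and report the largest number of certified clusters as a lower confidence bound for the number of components.

Suppose $g$ is Lipschitz, as in Example 1. In class (E), take $\beta=1/n$ and $\epsilon=(K\log n/\min_kn_k)^{1/4}$, assumed to be at most one. A cluster is then certified once its average penalty is below $\kappa(g)/L-C_g\epsilon$, where $C_g$ depends only on $g$. So the thresholds of Example 1 apply to samples, with a correction that is the same for all $p$.

## 6. CHOICE OF THE PRIOR

Since Theorem 2 holds for all priors at once, $F$ may be chosen to minimize the bound. For the shifted exponential prior of ref. 11, with rate $\theta$, direct integration gives

$$g_F(t)=\frac{1-t}2\exp\Big(-\frac{2\theta t}{1-t}\Big),\qquad0\le t<1,$$

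so $\kappa_F$ is found by a one-dimensional minimization.

It remains to check that the bound is small when the clustering is accurate. The next result shows that, for a suitable prior, it is nearly as small as the error itself.

**THEOREM 4:** Let $X$ given $Z=k$ be $N(a_k,I_r)$ on $\mathbb R^r$, for $k=1,\ldots,K$, with arbitrary weights. Suppose the centers satisfy $|\mu_k-a_k|\le b$ and $|\mu_k-\mu_\ell|\ge1$ for $k\ne\ell$, and suppose $P(X\notin C_Z)\le\varepsilon$, where $0<\varepsilon<1$. Put

$$R=b+\sqrt r+\sqrt{2\log(1/\varepsilon)},\qquad\gamma=1/(20R^3).$$

If $F$ is uniform on $[1-\gamma,1+\gamma]$, then

$$(1-Q)/\kappa_F\le CKR^6\varepsilon.$$

**Remark:** In high dimensions, this applies after an orthogonal projection of rank $r$ learned from separate observations. Projection preserves log-concavity, so the bound stays valid if the components are merely log-concave. For instance, take the mixture of $N(a,I_p)$ and $N(-a,I_p)$ and any estimated direction whose sign rule has error $\varepsilon\le1/4$. Projecting on that direction, with centers at the projected means, gives a bound of order $\varepsilon\log^3(1/\varepsilon)$ for every $p$. Thus the error exponent of any such method, including the optimal one of ref. 4, is also the exponent of its population certificate.

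**Proof:** A point with $m>\gamma$ never changes cluster under this prior, and $\kappa_F\ge v_F\ge\gamma^2/48$. So it is enough to show that $P(m\le\gamma)\le9K\varepsilon$.

Condition on $Z=k$ and let $\varepsilon_k$ be the conditional error. For $\ell\ne k$, let $t_\ell$ be the signed distance from $X$ to the bisector of $\mu_k$ and $\mu_\ell$, positive on the side of $\mu_k$. Suppose that $\delta_k(X)\le R$ and that every $t_\ell\ge1/R$. If $|\mu_k-\mu_\ell|\ge4R$, the $\ell$th ratio in Eq. (4) is at least $1/2$. Otherwise it is

$$\frac{2|\mu_k-\mu_\ell|\,t_\ell}{(\delta_k+\delta_\ell)^2}\ge\frac1{18R^3}.$$

Hence $m(X)>\gamma$.

Gaussian concentration gives $P(\delta_k(X)>R)\le\varepsilon$. Next, $t_\ell$ is $N(s,1)$ for some $s$ with $\bar\Phi(s)\le\varepsilon_k$, where $\bar\Phi$ is the normal tail. If $s\ge R$, then $P(t_\ell<1/R)\le\bar\Phi(R-1)\le\varepsilon$. If $s<R$, then $P(t_\ell<1/R)=\bar\Phi(s-1/R)\le e^2\varepsilon_k$, because the normal hazard rate is at most $2R$ on $(-\infty,R]$. Summing over $\ell$ and averaging over $k$ gives

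$$P(m\le\gamma)\le\varepsilon+(K-1)(1+e^2)\varepsilon\le9K\varepsilon.\qquad■$$

## 7. CONCLUSIONS

Stability under multiplicative perturbation of the point-to-cluster distances bounds the error of a clustering, cluster by cluster. The best constant comes from a uniform distribution on a segment. The bound requires no separation, and it remains valid after any search over clusterings and priors, in any dimension.

The guarantee is one-sided in two ways. A stable cluster may be a union of components. Also, an unstable clustering may still be correct, particularly when the metric is dominated by irrelevant coordinates. For curved components the user must supply $L$. We have not optimized the constant $C$, and our lower bound is for two clusters, so it does not decide whether the factors $K$ and $\log n$ in Theorem 2 are necessary.

## APPENDIX A. PROOF OF LEMMA 3

Let $J=\lceil32/\tau\rceil$, so that $\log J\le C\log n$. We use an elementary fact about nonnegative numbers: if $a+b>0$ and $|a'-a|+|b'-b|\le\theta(a+b)$ with $\theta<1$, then

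$$\Big|\frac{b'-a'}{b'+a'}-\frac{b-a}{b+a}\Big|\le2\theta.\tag{15}$$

**Class (E).** Let $y_k$ be a sample point minimizing $\delta_k$, and let $r_k=\delta_k(y_k)$. Then

$$\delta_k(x)^2=|x-y_k|^2-2r_k\langle x-y_k,w_k\rangle+r_k^2\tag{16}$$

for some $w_k$ with $|w_k|\le1$. Conversely, any function of this form is admissible, since it is the length of the vector

$$(x-y_k,0)-r_k\big(w_k,\sqrt{1-|w_k|^2}\big)\in\mathbb R^{p+1}.\tag{17}$$

At a sample point $x$ we have $r_k\le\delta_k(x)$ and, by Eq. (3), $|x-y_k|\le2\delta_k(x)$. The code records the index of $y_k$ and approximations to $w_k$ and $r_k$.

We first approximate $w_k$. Start with the subspace $\{0\}$, and let $\Pi$ be the projection on the current subspace. As long as some $i$ has

$$|\langle X_i-y_k,\,w_k-\Pi w_k\rangle|>|X_i-y_k|/J,$$

enlarge the subspace by $X_i-y_k$. Each step raises the dimension by one and raises $|\Pi w_k|^2$ by more than $J^{-2}$. So the process stops after $q\le\min(p,J^2)$ steps.

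Fix a $1/J$-net of the unit ball of $\mathbb R^q$ with at most $(3J)^q$ points, and carry it to the final subspace by Gram–Schmidt. Let $\tilde w_k$ be a net point nearest to $\Pi w_k$. Let $\hat\delta_k$ be given by Eq. (16) with $\tilde w_k$ in place of $w_k$. At sample points,

$$|\hat\delta_k^2-\delta_k^2|\le4r_k|x-y_k|/J\le8\delta_k^2/J,$$

and so $|\hat\delta_k-\delta_k|\le8\delta_k/J$.

The numbers $r_k$ have no a priori range, so they cannot simply be rounded. Instead we move them while nearly preserving their ratios. Those equal to zero are left at zero. Form a list consisting of the positive $r_k$, which we treat as variables, and of the constants $1$ and all positive $|X_i-X_j|$. For each pair $a\le b$ in the list, not both constants, let $j=\lceil Ja/b\rceil$. Require the new values to satisfy

$$(j-1)/J\le a'/b'\le j/J,$$

with constants left unchanged.

In the coordinates $\log r_k'$ these conditions define a nonempty polyhedron. It contains no line, since comparison with the constant 1 bounds each coordinate on one side. So it has a vertex, which is determined by at most $K$ equations of the form $a'/b'=j/J$. The code records these equations, which involve at most $2K$ further sample points. Define $\tilde\delta_k$ by Eq. (16), using $\tilde w_k$ and the value $r_k'$ at this vertex.

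Fix a sample point $x$ and $k\ne\ell$. Let $b$ be the largest of $r_k$, $r_\ell$, $|x-y_k|$, and $|x-y_\ell|$. If $b=0$, both distances vanish before and after the change. Otherwise, the ratio of each of these four numbers to $b$ changes by at most $1/J$. By Eq. (17),

$$|\tilde\delta_k(x)/b'-\hat\delta_k(x)/b|\le2/J,$$

and likewise for $\ell$. Since $b\le2(\delta_k+\delta_\ell)$, the pair $(b/b')(\tilde\delta_k,\tilde\delta_\ell)$ differs from $(\delta_k,\delta_\ell)$ by at most $16(\delta_k+\delta_\ell)/J$ in total. By Eq. (15), each ratio in Eq. (4) changes by at most $32/J\le\tau$.

The code consists of $K$ net points and at most $CKD(\tau)$ indices and integers, each of size at most $Cn$. This gives the stated count.

**Class (A).** We use importance sampling, as in the coreset constructions of ref. 21; see ref. 22 for its use with silhouettes. Let $\delta$ be the average of $d(\cdot,X_j)$ over $j\in A$. Let $y$ be a sample point minimizing $\delta$, and let $r=\delta(y)$. If $r=0$, then $\delta=d(\cdot,y)$ and one index suffices.

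Otherwise put $s_j=\lceil1+d(y,X_j)/r\rceil$ for $j\in A$. These are integers at most $n+1$, and their average $\bar s$ is at most 3. At a sample point $x$,

$$d(x,X_j)\le d(x,y)+d(y,X_j)\le2\delta(x)+r(s_j-1)\le2s_j\delta(x).$$

Draw $j$ from $A$ with probability proportional to $s_j$. Then $\bar s\,d(x,X_j)/s_j$ has mean $\delta(x)$ and lies in $[0,6\delta(x)]$, while $\bar s/s_j$ has mean 1 and lies in $[0,3]$. By Hoeffding's inequality and a union bound, there are draws $j_1,\ldots,j_q$, with $q=\lceil18J^2\log(4n+4)\rceil$, for which all $n+1$ sample averages have relative error at most $1/J$. Put

$$\tilde\delta(x)=\frac{\sum_{a=1}^q d(x,X_{j_a})/s_{j_a}}{\sum_{a=1}^q1/s_{j_a}}.$$

This is an average of distance functions, so it is admissible. At sample points, $|\tilde\delta-\delta|\le3\delta/J$. Doing this for each cluster and using Eq. (15) changes each margin by at most $6/J\le\tau$. The code records $q$ indices and $q$ integers per cluster, which again gives the stated count. ■

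## APPENDIX B. PROOF OF THEOREM 3

The argument is a second moment calculation for a hidden direction, of the kind used in ref. 23. Put

$$\eta=80\gamma,\qquad H=\eta^{-2},\qquad q=\min(p-1,\lfloor H\rfloor),\qquad\omega=\min\Big(1,\frac{Hq}{100n}\Big).$$

By taking $c$ small, we may assume that $\eta$ is small and that $n\omega\ge700$. It is enough to prove the theorem with $\omega/32$ as the lower bound on $B$.

Let $\nu$ be the law of $X=\eta(t,G)\in\mathbb R^{1+q}\subset\mathbb R^p$, where $t$ is uniform on $[-H,H]$ and $G$ is an independent standard normal vector. For a unit vector $v\in\mathbb R^q$, write $s=\langle v,G\rangle$. Let $P_v$ be $\nu$ conditioned on

$$|t-s|>1/4\quad\text{and}\quad|t+s|>1/4.\tag{18}$$

Take the centers $\pm e_v$, where $e_v=(1,-v)/\sqrt2$. The cluster of $X$ is then the sign of $t-s$. The signs of $t-s$ and $t+s$ divide $P_v$ into four log-concave components, each contained in one cluster.

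Let $\bar P_v$ be the mixture of $P_v$, with weight $\omega$, and a point mass at $(1,0)$. Under $\bar P_v$ we have $\mathrm{err}_n=0$.

**The margins.** For the centers $\pm e_v$,

$$m(x)=\frac{4|\langle x,e_v\rangle|}{(\delta_1+\delta_2)^2}\ge\frac{|\langle x,e_v\rangle|}{1+|x|^2}.$$

This exceeds $\gamma$ at the point mass. Now suppose that Eq. (18) holds and $|G|\le2/\eta$. Then $y=\eta|t-s|$ lies in $[\eta/4,2/\eta]$, and $|X|^2\le2y^2+12$. Checking the two endpoints of this interval gives

$$m(X)\ge\frac y{\sqrt2\,(13+2y^2)}\ge\frac\eta{56\sqrt2}>\gamma.$$

Let $\psi(t)$ be the probability under $\nu$, given $t$, that Eq. (18) fails. It does not depend on $v$, and it satisfies $\psi\le1/\sqrt{2\pi}<1/2$ and $\int\psi\,dt\le1$. In particular, $P_v\le2\nu$. By Gaussian concentration, the probability that some observation from $P_v$ has $|G|>2/\eta$ is at most $2n\omega e^{-H/2}\le H^2e^{-H/2}\le0.01$. Thus $U_n(\gamma)=0$ with probability at least $0.99$.

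**A mixture with no gap.** Let $P_0$ be the law of $\eta(t,G)$ when $t$ has density proportional to $1-\psi$ on $[-H,H]$ and $G$ is an independent standard normal vector. Define $\bar P_0$ by adding the same point mass as before.

We have $P_0\ge\nu/2$, and the remainder is a mixture of Gaussian laws indexed by $t$. So $\bar P_0$ is a mixture of log-concave laws in which $\nu$ is a component of weight $\omega/2$.

The direction $v$ will depend on the data, so we need this component to be split for all $v$ at once. A point with $|G|\le2/\eta$ and $|t|>H/2$ is assigned according to the sign of $t$, whatever $v$ is. For each sign, an observation is such a point from $\nu$ with probability at least $\omega/16$. By Chernoff's bound, both counts are at least $n\omega/32$ except with probability $2e^{-n\omega/128}\le0.01$. On that event, $\mathrm{err}_n\ge\omega/32$ for every $v$.

**The two cases are indistinguishable.** Let $f_t(s)$ be the indicator that Eq. (18) fails. Then

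$$\frac{dP_v}{dP_0}=\frac{1-f_t(s)}{1-\psi(t)}.$$

For a second unit vector $v'$, let $s'=\langle v',G\rangle$ and $\varrho=\langle v,v'\rangle$. The function $f_t$ is even, so its Hermite expansion has no linear term. Hence

$$\mathrm{Cov}\big(f_t(s),f_t(s')\big)\le\varrho^2\,\psi(t)(1-\psi(t)).$$

The normalizing constant $\int_{-H}^H(1-\psi)\,dt$ is at least $H$, so it follows that

$$\int\frac{d\bar P_v}{d\bar P_0}\,\frac{d\bar P_{v'}}{d\bar P_0}\,d\bar P_0\le1+\frac{\omega\varrho^2}H.$$

Now draw $v$ and $v'$ independently and uniformly from the sphere. The moments of $q\varrho^2$ are at most those of a $\chi^2_1$ variable, and $n\omega/H\le q/100$. Therefore

$$1+\chi^2\big(E_v\bar P_v^{\,n},\ \bar P_0^{\,n}\big)\le E\exp(q\varrho^2/100)\le0.98^{-1/2}.$$

So the total variation distance between $E_v\bar P_v^{\,n}$ and $\bar P_0^{\,n}$ is below $0.06$.

Consider the algorithm that draws $v$ from its posterior distribution under the model $\bar P_v^{\,n}$ with $v$ uniform, and returns the centers $\pm e_v$. (Where the posterior is undefined, it may return any $v$.) Run this algorithm on data from $\bar P_0$. Since $B$ is valid, $B\ge\omega/32$ with probability at least $0.94$.

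The joint law of the data and $v$ in this experiment is within total variation $0.06$ of their joint law when $v$ is uniform and the data come from $\bar P_v$. Under the latter law, all three conclusions of the theorem therefore hold with probability at least $0.94-0.06-0.01>0.8$. Hence they do so for some fixed $v$. ■
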